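# Matching moments: a deterministic inner approximation scheme for multistage probability maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maximize the probability that a system of linear inequalities with normally distributed right-hand side is satisfied, when bounded decisions may be adapted to the observations in any number of stages. Let $N$ bound the dimensions, the magnitude of the data, and $1/\varepsilon$. We construct, deterministically, one convex quadratic program of size $\exp(O(\varepsilon^{-2}\log^8N))$. It gives an inner approximation of the epigraph of the negative logarithm of the optimal probability, for probabilities down to $e^{-N}$. Up to a factor $(1+\varepsilon)^2$ and an additive $2/N$, its value is at most that of the problem with standard deviations multiplied by $1+\varepsilon$ and right-hand sides decreased by $1/N$. For fixed $\varepsilon$, the effort is quasi-polynomial in the number of stages and the state dimension simultaneously. As a special case, the volume of any explicitly given $d$-dimensional rational polytope is approximated within a factor $(1+\varepsilon)^d$ in deterministic quasi-polynomial time.

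**Keywords** Stochastic optimization · Probabilistic problems · Decision rules · Volume computation

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_d)$ be a standard normal vector whose components are observed one after another. Decisions $y_1,\dots,y_m$ are made along the way, $y_j$ after the first $t(j)\in\{0,\dots,d\}$ observations. A *policy* is a Borel map $y:\mathbb R^d\to\mathbb R^m$ such that $y_j$ depends only on $\xi_1,\dots,\xi_{t(j)}$. Given matrices $G$ and $W$ of sizes $n\times d$ and $n\times m$, put

$$
\phi_\sigma(z)=-\log\ \sup_{y}\ \mathbb P\big(\sigma G\xi+Wy(\xi)\le z\big),\qquad \phi=\phi_1. \tag{1}
$$

Our subject is the problem

$$
\min\ \phi(Tx)\quad\text{subject to}\quad Ax\le b. \tag{2}
$$

If $m=0$, then $\phi=-\log F$ for a normal distribution function $F$. In this static case Fábián et al. (2018) and Fábián (2020) solve (2) through an inner approximation of the epigraph of $\phi$, assembled from function values at test points. When $m>0$, a single function value is the optimum of a stochastic control problem.

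We construct an inner approximation of the whole epigraph that uses neither function values nor random numbers. Suppose that the decisions are bounded, and that $N$ bounds the dimensions, the data and $1/\varepsilon$. Our model function $\hat\phi$ is the value of a convex quadratic program of size $\exp(O(\varepsilon^{-2}\log^8N))$, and it satisfies

$$
\min\{\phi(z),N\}\ \le\ \hat\phi(z)\ \le\ (1+\varepsilon)^2\,\phi_{1+\varepsilon}\big(z-\tfrac1N\mathbf 1\big)+\tfrac2N
\qquad\big(z\in[-N,N]^n\big). \tag{3}
$$

When $\hat\phi(z)\le N$, a solution of the program yields an explicit policy whose success probability is at least $e^{-\hat\phi(z)}$. The right-hand side of (3) compares it with the best of all policies, under slightly stronger noise and slightly tighter constraints.

### 1.1 The broader context: dynamic probabilistic problems and volume computation

Sequential probability maximization was applied to lake regulation by Prékopa and Szántai (1979). Probabilistic constraints with policies as variables were studied by Andrieu et al. (2010) and González Grandón et al. (2022). In stochastic reachability, Vinod and Oishi (2021) showed that the dynamic programming value functions are logconcave.

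Convexity alone has not led to efficient methods. Dynamic programming on a grid is exponential in the state dimension, as is the complexity bound of Lan (2022) for dual dynamic programming. Scenario trees are exponential in the number of stages (Shapiro and Nemirovski 2005). We know of no earlier approximation scheme for (1), randomized or not, that avoids both exponentials.

If every $t(j)=d$, then $e^{-\phi(z)}$ is the normal measure of a projected polyhedron, so the problem includes volume computation. Volumes can be approximated in randomized polynomial time (Dyer et al. 1991), but the deterministic results are much weaker:

- For a body given by an oracle, a factor $(1+\varepsilon)^d$ requires exponentially many queries (Bárány and Füredi 1988). Dadush and Vempala (2013) attain it in time $(1+1/\varepsilon)^{O(d)}$.
- For a polytope with $n$ facets, Barvinok and Rudelson (2024) attain a factor $C^{n-d}$ in polynomial time, with an absolute constant $C>1$.
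- High accuracy is available for special families; see, e.g., Barvinok (2026).

We obtain the factor $(1+\varepsilon)^d$ in quasi-polynomial time for all polytopes given by inequalities, by vertices, or as linear images of these. For polytopes given by inequalities, a deterministic quasi-polynomial approximation of the normal measure with *additive* error was already known (Harsha et al. 2012). It gives no information on exponentially small probabilities, and it does not cover recourse.

Our model combines three familiar devices: triangular transport maps (Knothe 1957; see El Moselhy and Marzouk 2012 for polynomial ones), polynomial decision rules (Bampou and Kuhn 2011), and scenarios that match moments (Høyland and Wallace 2001). The new point is that polylogarithmic degree suffices for all three. The reason is Theorem 5: a slightly smoothed bounded nonnegative function is very close to the *square* of a low-degree polynomial, in every dimension. Approximation without the sign requirement is standard (Klivans et al. 2008). Squares of low degree play a related role in the lower bounds of Lee et al. (2015).

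### 1.2 Overview of the paper

Section 2 defines the model and states the main theorem. Section 3 proves the approximation by squares. In Sect. 4 we use it to carry inequalities between the normal distribution and a finite scenario set. Sections 5 and 6 prove the right and the left inequality in (3). Section 7 treats problem (2) and volumes, and Sect. 8 discusses limitations. The appendices contain the construction of the scenarios and the cited theorems.

## 2 Problem and model formulation

**Assumption 1** We have $0<\varepsilon\le1$. The integer $N\ge10$ is an upper bound on $n$, $m$, $d$, $1/\varepsilon$ and the absolute values of the entries of $G$ and $W$. For each $j$, the matrix $(G,W)$ contains the rows $(0,e_j^T)$ and $(0,-e_j^T)$, which bound $y_j$. In statements on running time, the data and $\varepsilon$ are rational.

Let $\gamma$ be the law of $\xi$, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $a_\pm=\max\{\pm a,0\}$. The space of polynomials on $\mathbb R^d$ of degree at most $k$ is $\mathcal P_k$. The letter $C$ denotes absolute constants.

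### 2.1 Scenarios

A *scenario distribution of order $K$* is a finitely supported probability measure $\nu$ on $\mathbb R^d$ such that $\mathbb E_\nu p=\mathbb E_\gamma p$ for all $p\in\mathcal P_K$.

**Observation 2** *A scenario distribution of order $K$, with at most $(d+1)^K$ rational points and rational weights, can be computed deterministically in time $(d+1)^{O(K)}$.*

The proof is in Appendix A. The scenarios need not form a tree.

### 2.2 The model function

Put

$$
s=1+\varepsilon/2,\qquad \tau=N^{-12},\qquad M=\tau^{-2},\qquad z'=z-\tfrac1N\mathbf 1 .
$$

Violations of the constraints are penalized by

$$
V_\sigma(\xi,y)=2N^2\sum_{l=1}^n\big((\sigma G\xi+Wy-z')_l\big)_+ .
$$

For $0<\sigma\le2$, this convex function is $4N^4$-Lipschitz in each $\xi_i$. We also need a polyhedral substitute for $\psi(a)=a-1-\log a$, namely

$$
\Psi(a)=(a-1)_++\sum_{l=1}^{M-1}\Big(\frac Ml-\frac M{l+1}\Big)\Big(\frac lM-a\Big)_+\qquad(a\in\mathbb R).
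$$

**Observation 3** *We have $\Psi\le\psi$ on $(0,1]$. For every real $\alpha$, with $\beta=\max\{\alpha,\tau\}$,*

$$
\alpha-1-\log\beta+(\beta-\alpha)/\tau\ \le\ \Psi(\alpha)+\tau. \tag{4}
$$

*Proof* Both functions vanish at $1$. Away from the breakpoints in $(0,1)$ we have $\Psi'(a)=1-M/\lceil Ma\rceil$, so $0\le\Psi'(a)-\psi'(a)\le1/(Ma^2)$. Hence $0\le\psi(a)-\Psi(a)\le1/(Ma)$ on $(0,1]$. This gives the first claim, and (4) for $\tau\le\alpha\le1$. For $\alpha\ge1$, (4) is immediate. To the left of the breakpoint $\tau$, the slope of $\Psi$ is at most $1-1/\tau$, which is the slope of the left-hand side of (4). $\square$

A degree $k=O(\varepsilon^{-2}\log^7N)$ will be fixed in Sect. 4. Let $\nu$ be any scenario distribution of order $2k$. A pair $(u,y)\in\mathcal P_k^d\times\mathcal P_k^m$ is *admissible* if $y$ is a policy and each $u_i$ depends only on $\xi_1,\dots,\xi_i$. Define

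$$
J(z;u,y)=\frac1N+\mathbb E_\nu\Big[\frac{s^2}2|u|^2+\sum_{i=1}^d\Psi(1+\partial_iu_i)+V_s(\xi+u,y)+\tau\big(|u|^2+|y|^2\big)\Big] \tag{5}
$$

and

$$
\hat\phi(z)=\min\{J(z;u,y)\mid (u,y)\text{ admissible}\}.
$$

Thus the model may displace the noise from $\xi$ to $\xi+u$, at a price that approximates relative entropy. The last term of (5) is a regularization, and it ensures that the minimum is attained.

The terms $\sum_i\Psi(1+\partial_iu_i)+V_s$ form a nonnegative combination of expressions $f_+$. We call the functions $f$ the *arguments*. Each is either a row of the constraint system, or $\pm\partial_iu_i$ plus a constant in $[-1,0]$. Their total weight is at most

$$
dM+2N^2n\le2N^{25}. \tag{6}
$$

**Theorem 4** *Let Assumption 1 hold, and let $z\in[-N,N]^n$.*

(a) *If $(u,y)$ is admissible and $J(z;u,y)\le N$, then the policy $y^\circ$ defined in (17) satisfies $\mathbb P(G\xi+Wy^\circ(\xi)\le z)\ge e^{-J(z;u,y)}$. In particular, $\min\{\phi(z),N\}\le\hat\phi(z)$.*

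(b) *We have $\hat\phi(z)\le(1+\varepsilon)^2\phi_{1+\varepsilon}(z')+2/N$.*

(c) *The function $\hat\phi$ is the value of a convex quadratic program in which $z$ enters only the right-hand sides of linear constraints. The program can be constructed deterministically in time $\exp(O(\varepsilon^{-2}\log^8N))$ times a polynomial in the encoding length of the data.*

*Proof of part (c)* Take the coefficients of $u$ and $y$ as variables. Add one variable for each expression $f_+$ at each scenario. Observation 2 then gives the bound $N^{O(k)}$. $\square$

## 3 Smoothed nonnegative functions are nearly squares

Let $\Pi_\kappa$ be the orthogonal projection of $L^2(\gamma)$ onto the span of the Hermite polynomials of total degree $\kappa$. For $0<\rho\le1$, the Ornstein–Uhlenbeck operator is

$$
U_\rho f(x)=\mathbb E f\big(\rho x+\sqrt{1-\rho^2}\,\xi\big)=\sum_{\kappa\ge0}\rho^\kappa\,\Pi_\kappa f(x).
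$$

We also write $P_\theta=U_{e^{-\theta}}$.

**Theorem 5** *Let $0<\rho\le1-\delta<1$, and let $\ell\ge1$ be an integer. For every Borel function $f:\mathbb R^d\to[0,1]$ there is a polynomial $p$ of degree at most $C\delta^{-2}\ell^7$ such that*

$$
\|U_\rho f-p^2\|_2\le e^{-\ell}.
$$

We will approximate a square root in $L^4$. Truncating its Hermite expansion only controls the $L^2$ error, so we need the following lemma. It is a dual form of an estimate of Meyer (1984), and the complex-analytic argument follows Mendel and Naor (2014).

**Lemma 6** *For $v\in L^4(\gamma)$, an integer $k\ge0$ and $0<\theta\le2$,*

$$
\min_{p\in\mathcal P_k}\|P_\theta v-p\|_4\le e^{-k\theta^2/4}\|v\|_4 .
$$

*Proof* Let $\|v\|_4=1$. By the Hahn–Banach theorem it suffices to bound $\mathbb E_\gamma[wP_\theta v]$, where $\|w\|_{4/3}\le1$ and $w$ annihilates $\mathcal P_k$. By (B2) of Appendix B, the function

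$$
g(\zeta)=\mathbb E_\gamma[wP_{\sqrt\zeta}\,v]
$$

is holomorphic and bounded by $1$ on $\operatorname{Re}\zeta>0$. By (B1), $\|\Pi_\kappa v\|_4\le3^{\kappa/2}$. On the line $\operatorname{Re}\zeta=4$ we have $\operatorname{Re}\sqrt\zeta\ge2$. There the Hermite series converges in $L^4$, and

$$
|g(\zeta)|\le\sum_{\kappa>k}(\sqrt3\,e^{-2})^\kappa\le e^{-k}.
$$

The three-lines theorem gives $|g(\theta^2)|\le e^{-k\theta^2/4}$. $\square$

*Proof of Theorem 5* It suffices to obtain the error $11e^{-\ell}$, and then to replace $\ell$ by $\ell+3$. Replace $f$ by $\max\{f,e^{-\ell}\}$, which changes $U_\rho f$ by at most $e^{-\ell}$. Put $H=U_\rho f$ and $q=\sqrt H$. These are smooth functions with values in $[e^{-\ell},1]$.

*Derivatives of $H$.* Fix $x$. Let $g(\xi)=f(\rho x+\sqrt{1-\rho^2}\,\xi)$ and $a=\mathbb E_\gamma g=H(x)$. Then $H(x+h)=\mathbb E g(\xi+\lambda h)$, where $\lambda=\rho/\sqrt{1-\rho^2}\le\delta^{-1/2}$. Expanding $g$ in Hermite polynomials gives

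$$
|\nabla^jH(x)|=\lambda^j\sqrt{j!}\,\|\Pi_jg\|_2 .
$$

Since $0\le g\le1$ and $a\ge e^{-\ell}$, (B1) yields

$$
\ell^{-j/2}\|\Pi_jg\|_2\le\|U_{1/\sqrt\ell}\,g\|_2\le\|g\|_{1+1/\ell}\le a^{\ell/(\ell+1)}\le ea .
$$

With $r=\frac17\sqrt{\delta/\ell}$, it follows that

$$
\sum_{j\ge1}\frac{r^j}{j!}\,\frac{|\nabla^jH(x)|}{H(x)}\le e\sum_{j\ge1}7^{-j}<\frac12. \tag{7}
$$

*Derivatives of $q$.* Give a formal series $B(h)=\sum_j\langle B_j,h^{\otimes j}\rangle$ with symmetric tensors $B_j$ the norm $\sum_jr^j|B_j|$. This norm is submultiplicative, because symmetrization does not increase the Euclidean norm. By (7), the Taylor series of $H$ at $x$ is $H(x)(1+B)$, where $B$ has norm at most $1/2$. The Taylor series of $q$ is $q(x)\sum_i\binom{1/2}{i}B^i$, so it has norm at most $2$. Therefore

$$
|\nabla^jq(x)|\le2\,j!\,r^{-j}\qquad\text{for all }x\text{ and }j. \tag{8}
$$

*The Hermite tail of $q$.* We use the identity

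$$
\mathbb E_\gamma|\nabla^\ell q|^2=\sum_{\kappa\ge\ell}\frac{\kappa!}{(\kappa-\ell)!}\,\|\Pi_\kappa q\|_2^2 .
$$

Let $\kappa_0=\ell+256\,\ell^2r^{-2}=O(\ell^3/\delta)$. By (8),

$$
\sum_{\kappa>\kappa_0}\|\Pi_\kappa q\|_2^2\le\frac{4\,\ell^{2\ell}r^{-2\ell}}{(\kappa_0-\ell)^\ell}=4\cdot256^{-\ell}. \tag{9}
$$

*Approximation in $L^4$.* Let $\theta=1/(16\kappa_0)$ and $q_0=(I-P_\theta)^\ell q$. Since $0\le1-e^{-\theta\kappa}\le\min\{1,\theta\kappa\}$, (9) gives $\|q_0\|_2\le3\cdot16^{-\ell}$. Also $\|q_0\|_\infty\le2^\ell$. Hence

$$
\|q_0\|_4\le\big(\|q_0\|_2\|q_0\|_\infty\big)^{1/2}\le2e^{-\ell}.
$$

By the binomial formula, $q-q_0=P_\theta v$ with $\|v\|_\infty\le2^\ell$. Lemma 6 provides a polynomial $p$ of degree at most $\lceil8\ell/\theta^2\rceil=O(\delta^{-2}\ell^7)$ with $\|P_\theta v-p\|_4\le e^{-\ell}$. Thus $\|q-p\|_4\le3e^{-\ell}$, and

$$
\|H-p^2\|_2\le\|q-p\|_4\,\|q+p\|_4\le10e^{-\ell}. \qquad\square
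$$

## 4 Between the scenarios and the normal distribution

Let $S_k=\sum_{\kappa\le k}\rho^\kappa\Pi_\kappa$ be the truncation of $U_\rho$. Jensen's inequality gives $\mathbb E_\gamma(U_\rho f)_+\le\mathbb E_\gamma f_+$. We show that, after truncation, $\nu$ can replace $\gamma$ on either side.

**Proposition 7** *There is an absolute constant $C_1$ with the following property. Let $0<\rho\le1-\delta<1$, $0<\eta\le1/2$ and $k\ge C_1\delta^{-2}\log^7(1/\eta)$. For every scenario distribution $\nu$ of order $2k$,*

$$
\mathbb E_\nu(S_kf)_+\le\mathbb E_\gamma f_++4\eta\|f\|_4\qquad(f\in L^4(\gamma)), \tag{10}
$$

$$
\mathbb E_\gamma(U_\rho p)_+\le\mathbb E_\nu p_++2\eta\|p\|_2\qquad(p\in\mathcal P_k). \tag{11}
$$

*Proof* Write $S=S_k$. The norms of $L^2(\nu)$ and $L^2(\gamma)$ agree on $\mathcal P_k$.

Let $0\le g\le1$. Theorem 5 gives a square $p_0^2\in\mathcal P_k$ with $\|U_\rho g-p_0^2\|_2\le\eta^2$. The polynomial $Sg-p_0^2$ is the orthogonal projection of $U_\rho g-p_0^2$ onto $\mathcal P_k$. Since $p_0^2$ is nonnegative at every scenario,

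$$
\|(Sg)_-\|_{L^2(\nu)}\le\|Sg-p_0^2\|_{L^2(\nu)}=\|Sg-p_0^2\|_2\le\eta^2. \tag{12}
$$

Next let $g\ge0$ and $\|g\|_4\le1$. Split $g$ into $\min\{g,1/\eta\}$ and $(g-1/\eta)_+$. The second part is at most $\eta g^2$, so its $L^2(\gamma)$ norm is at most $\eta$. Applying (12) to $\eta$ times the first part, we get $\|(Sg)_-\|_{L^2(\nu)}\le2\eta$. Now (10) follows from

$$
(Sf)_+\le S(f_+)+\big(S(f_+)\big)_-+\big(S(f_-)\big)_-
\qquad\text{and}\qquad \mathbb E_\nu S(f_+)=\mathbb E_\gamma f_+ .
$$

For (11), let $g$ be the indicator of $\{U_\rho p>0\}$. As $U_\rho p=Sp$ and $S$ is self-adjoint,

$$
\mathbb E_\gamma(U_\rho p)_+=\mathbb E_\gamma[p\,Sg]=\mathbb E_\nu[p\,Sg].
$$

The distance of $Sg$ from $[0,1]$ is $(Sg)_-+(S(1-g))_-$. By (12), its $L^2(\nu)$ norm is at most $2\eta^2$. The Cauchy–Schwarz inequality completes the proof. $\square$

We can now fix the degree in the model. Set

$$
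\delta=\varepsilon/4,\qquad\eta=N^{-c},\qquad k=1+\lceil C_1\delta^{-2}\log^7(1/\eta)\rceil .
$$

Since $1/\varepsilon\le N$, the absolute constant $c$ can be chosen so that

$$
\eta\sqrt k\le N^{-41}. \tag{13}
$$

Proposition 7 then applies with both $k$ and $k-1$.

Two elementary facts on Hermite expansions will be used. First, if $f$ depends only on $\xi_1,\dots,\xi_t$, then so does $\Pi_\kappa f$. Thus smoothing and truncation preserve nonanticipativity, whatever the number of stages. Second, integration by parts in $\xi_i$ gives $\partial_i\Pi_\kappa f=\Pi_{\kappa-1}\partial_if$. Consequently

$$
\partial_iS_kf=\rho\,S_{k-1}\partial_if. \tag{14}
$$

We need this for polynomials, and for bounded Borel functions that have a bounded continuous derivative in $\xi_i$ when the other variables are fixed.

## 5 On the tightness of the model

We start with a one-dimensional transport identity, which goes back to Talagrand (1996).

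**Observation 8** *Let $h:\mathbb R\to\mathbb R$ be convex and $L$-Lipschitz. Let $X(\xi)=\xi+u(\xi)$ be the increasing map that carries the standard normal law to the law with density proportional to $e^{-h(x)-x^2/2}$. Then $u$ is continuously differentiable, $|u|\le L$, $-1<u'\le0$, and*

$$
-\log\mathbb E e^{-h(\xi)}=\mathbb E\big[h(\xi+u)+\tfrac12u^2+\psi(1+u')\big].
$$

*Proof* Both densities are positive and continuous, so $X'$ is positive and continuous. By (B4), $X'\le1$. The target law lies between the unit-variance normal laws with means $-L$ and $L$ in the likelihood ratio order, hence also in the stochastic order. This gives $|u|\le L$.

Taking logarithms in the change of variables formula, we get

$$
-\log\mathbb Ee^{-h}=h(X)+\tfrac12u^2+\xi u-\log(1+u')
$$

at every point $\xi$. Take expectations and use $\mathbb E[\xi u]=\mathbb Eu'$. $\square$

*Proof of Theorem 4(b)* Let $\sigma=1+\varepsilon$. List the variables $\xi_i$ and $y_j$ in chronological order. Starting from $V_\sigma$, eliminate them backwards. A decision is eliminated by minimizing over $[-N,N]$, and an observation by applying $-\log\mathbb E\exp(-\,\cdot\,)$.

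Both operations preserve convexity, the second by (B3). They also preserve the Lipschitz constants in the remaining variables. Let $v_0$ be the number obtained at the end. Backward induction shows that $\mathbb E\exp(-V_\sigma(\xi,y(\xi)))\le e^{-v_0}$ for every policy with values in $[-N,N]^m$. By Assumption 1, clipping a policy to this box does not decrease its success probability. Since $V_\sigma=0$ on success,

$$
v_0\le\phi_\sigma(z').
$$

Now go through the list forwards. At a decision, take the smallest minimizer, given the history so far. At the $i$th observation, apply Observation 8 to the current value function, and append $\xi_i+u_i^*$ to the history. This defines nonanticipative Borel functions $u^*$ and $y^*$ of $\xi$ with

$$
|u_i^*|\le4N^4,\qquad-1<\partial_iu_i^*\le0,\qquad|y_j^*|\le N .
$$

Adding up the identities of Observation 8 gives

$$
v_0=\mathbb E_\gamma\Big[\tfrac12|u^*|^2+\sum_i\psi(1+\partial_iu_i^*)+V_\sigma(\xi+u^*,y^*)\Big]. \tag{15}
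$$

Take $\rho=s/\sigma\in[3/4,\,1-\delta]$, and put

$$
u=\rho^{-1}S_ku^*,\qquad y=S_ky^* .
$$

This pair is admissible. By (14) and $S_k\xi=\rho\xi$,

$$
\partial_iu_i=S_{k-1}\partial_iu_i^*,\qquad
sG(\xi+u)+Wy-z'=S_k\big(\sigma G(\xi+u^*)+Wy^*-z'\big).
$$

So every argument in (5) is the image, under $S_k$ or $S_{k-1}$, of the corresponding argument for $(u^*,y^*)$ at noise level $\sigma$. The latter have $L^4$ norm at most $N^7$. By (10), (6) and Observation 3,

$$
\mathbb E_\nu\Big[\sum_i\Psi(1+\partial_iu_i)+V_s(\xi+u,y)\Big]
\le\mathbb E_\gamma\Big[\sum_i\psi(1+\partial_iu_i^*)+V_\sigma(\xi+u^*,y^*)\Big]+8\eta N^{32}.
$$

The quadratic terms of (5) are integrated exactly by $\nu$. We have $s^2\|u\|_2^2\le\sigma^2\|u^*\|_2^2$, and the regularization is at most $30\tau N^9$. All terms in (15) are nonnegative. Hence, using (13),

$$
J(z;u,y)\le\sigma^2v_0+\frac1N+30N^{-3}+8N^{-9}\le\sigma^2\phi_\sigma(z')+\frac2N. \qquad\square
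$$

## 6 From a model solution to a policy

Let $(u,y)$ be admissible. The model only constrains it at the scenarios, so we first smooth it. With $\rho=1/s\le1-\delta$, put

$$
\bar u=sU_\rho u,\qquad\bar y=U_\rho y,\qquad\alpha_i=1+\partial_i\bar u_i,\qquad\beta_i=\max\{\alpha_i,\tau\}.
$$

Next we make the displacement monotone, by defining

$$
X_i(\xi)=\xi_i+\bar u_i(\xi)+\int_0^{\xi_i}(\beta_i-\alpha_i)(\xi_1,\dots,\xi_{i-1},v)\,dv. \tag{16}
$$

The continuous function $X_i$ depends only on $\xi_1,\dots,\xi_i$, and $\partial_iX_i=\beta_i\ge\tau$. Thus $X$ is a bijection of $\mathbb R^d$. Its inverse is continuous and has the same triangular form. Therefore

$$
y^\circ=\bar y\circ X^{-1} \tag{17}
$$

is a policy. Applying it requires the solution of one increasing, piecewise polynomial equation in one unknown after each observation.

*Proof of Theorem 4(a)* Write $J=J(z;u,y)$ and $Q=1+\|u\|_2^2+\|y\|_2^2$. By (14),

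$$
\partial_i\bar u_i=U_\rho\partial_iu_i,\qquad
G(\xi+\bar u)+W\bar y-z'=U_\rho\big(sG(\xi+u)+Wy-z'\big).
$$

Since $\|\partial_iu_i\|_2\le\sqrt k\,\|u_i\|_2$, every argument in (5) has $L^2$ norm at most $6N^2\sqrt k\,Q$. Apply (11) to each of them. By (6) and (13), the total error is at most $24N^{27}\eta\sqrt k\,Q\le\tau Q$. The regularization in (5) equals $\tau(Q-1)$, and $\|\bar u\|_2\le s\|u\|_2$. Hence

$$
\mathbb E_\gamma\Big[\tfrac12|\bar u|^2+\sum_i\Psi(\alpha_i)+V_1(\xi+\bar u,\bar y)\Big]\le J-\frac1N+\tau. \tag{18}
$$

Let $\omega(v)=v^2/2$ for $|v|\le N$, and $\omega(v)=N|v|-N^2/2$ otherwise. This is an $N$-Lipschitz minorant of $v^2/2$. We estimate the integral

$$
\mathcal I=(2\pi)^{-d/2}\int\exp\Big(-V_1(x,y^\circ(x))-\sum_i\omega(x_i)\Big)dx
$$

from both sides.

*Lower bound.* Substitute $x=X(\xi)$, one coordinate at a time, and apply Jensen's inequality:

$$
-\log\mathcal I\le\mathbb E_\gamma\Big[V_1(X,\bar y)+\sum_i\omega(X_i)-\tfrac12|\xi|^2-\sum_i\log\beta_i\Big].
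$$

From (16), Fubini's theorem and $\mathbb P(\xi_i>|v|)\le\frac12e^{-v^2/2}$, we get

$$
\mathbb E_\gamma|X_i-\xi_i-\bar u_i|\le\sqrt{\pi/2}\ \mathbb E_\gamma(\beta_i-\alpha_i).
$$

The function $V_1(x,y)+\sum_i\omega(x_i)$ is $(4N^4+N)$-Lipschitz in each $x_i$. So replacing $X$ by $\xi+\bar u$ costs at most $\tau^{-1}\sum_i\mathbb E_\gamma(\beta_i-\alpha_i)$. Moreover,

$$
\mathbb E_\gamma\big[\omega(\xi_i+\bar u_i)-\tfrac12\xi_i^2\big]
\le\mathbb E_\gamma\big[\tfrac12\bar u_i^2+\xi_i\bar u_i\big]
=\mathbb E_\gamma\big[\tfrac12\bar u_i^2+\alpha_i-1\big].
$$

Combining these estimates with (4) and (18), we obtain

$$
-\log\mathcal I\le J-\frac1N+(d+1)\tau\le J-\frac1{2N}. \tag{19}
$$

*Upper bound.* The measure with density $(2\pi)^{-d/2}\exp(-\sum_i\omega(x_i))$ dominates $\gamma$. Its total mass is at most $(1+e^{-N^2/2})^d\le1+e^{-2N}$. Wherever $Gx+Wy^\circ(x)\le z$ fails, we have $V_1\ge2N$. Hence

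$$
\mathcal I\le\mathbb P\big(G\xi+Wy^\circ(\xi)\le z\big)+2e^{-2N}.
$$

By (19) and $J\le N$, the probability is at least $e^{-J}\big(e^{1/(2N)}-2e^{-N}\big)\ge e^{-J}$. $\square$

## 7 Consequences

### 7.1 Probability maximization

**Corollary 9** *Let Assumption 1 hold, and suppose that $Ax\le b$ implies $Tx\in[-N,N]^n$. Let $p_\varepsilon$ be the supremum, over feasible $x$ and all policies, of*

$$
\mathbb P\big((1+\varepsilon)G\xi+Wy(\xi)\le Tx-\tfrac1N\mathbf 1\big),
$$

*and assume $p_\varepsilon\ge e^{-N/5}$. Then a deterministic algorithm finds a feasible $x$ and a policy $y^\circ$ of the form (17) with*

$$
\mathbb P\big(G\xi+Wy^\circ(\xi)\le Tx\big)\ \ge\ e^{-2/N}\,p_\varepsilon^{(1+\varepsilon)^2}.
$$

*Its running time is $\exp(O(\varepsilon^{-2}\log^8N))$ times a polynomial in the encoding length.*

*Proof* Minimize $J(Tx;u,y)$ jointly, subject to $Ax\le b$. This convex quadratic program can be solved exactly by (B5). By Theorem 4(b), its value is at most $(1+\varepsilon)^2\log(1/p_\varepsilon)+2/N\le N$. Apply Theorem 4(a). $\square$

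The increase of the noise can always be traded for an error per observation. The density of $\sigma\xi$ is at least $\sigma^{-d}$ times that of $\xi$ for $\sigma\ge1$, so

$$
\phi_{1+\varepsilon}(z)\le\phi(z)+\varepsilon d .
$$

In the static setting of Fábián (2020), both perturbations can be removed at a logarithmic cost.

**Corollary 10** *Let Assumption 1 hold with $m=0$, let the rows of $G$ have unit length, and let $F$ be the distribution function of $G\xi$. If $\varepsilon\log N$ is below a suitable absolute constant, then*

$$
\phi(z)\le\hat\phi(z)\le\phi(z)+C\varepsilon\log N
$$

*for all $z\in[-N,N]^n$ with $F(z)\ge1/2$.*

*Proof* We have $z\ge0$. Let $H=2\sqrt{\log N}$ and $\bar z_l=\min\{z_l,H\}$. The union bound gives $F(\bar z)\ge F(z)-1/N$. Also

$$
z'/(1+\varepsilon)\ge\bar z-(\varepsilon H+1/N)\mathbf 1 .
$$

By (B6), $e^{-\phi_{1+\varepsilon}(z')}=F(z'/(1+\varepsilon))\ge F(z)-C\varepsilon\log N$. Substitute this in (3). $\square$

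### 7.2 Volumes of polytopes

**Theorem 11** *Let $K\subset\mathbb R^d$ be full-dimensional. Suppose that it is given as the image, under a rational linear map, of a polytope $\mathcal Q\subset\mathbb R^D$ defined by rational inequalities. Let $0<\varepsilon\le1$, and let the integer $R\ge10$ bound $D$, $1/\varepsilon$ and the number of inequalities. Then a deterministic algorithm computes a number $v$ with*

$$
v\le\operatorname{vol}K\le(1+\varepsilon)^d\,v,
$$

*in time $\exp(O(\varepsilon^{-2}\log^{10}R))$ times a polynomial in the encoding length.*

This covers convex hulls of points, zonotopes and Minkowski sums, even when $K$ has exponentially many facets.

*Proof of Theorem 11* Pass to the affine hull of $\mathcal Q$. Choose coordinates in which $K$ is, up to translation, the projection of $\mathcal Q$ onto the first $d$ coordinates. Compute the ellipsoid of (B5), and factor its matrix as $L\Delta L^T$, with $L$ lower triangular and $\Delta$ diagonal. Approximating $\Delta^{1/2}$ within a factor $2$ gives a rational, lower triangular affine change of variables. After this change, $\mathcal Q$ lies between the balls of radii $1$ and $4R^2$ about the origin. Being triangular, the change respects the projection and multiplies $\operatorname{vol}K$ by a known number.

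We may now write $\mathcal Q=\{(w,y)\mid A_1w+A_2y\le\mathbf 1\}$, with rows of length at most $1$. Put $\lambda=4R^3$ and $K'=K/\lambda$. This body lies between the balls of radii $1/\lambda$ and $1/R$. Therefore

$$
\Phi=\tfrac d2\log(2\pi)-\log\operatorname{vol}K'\quad\text{satisfies}\quad0\le\Phi\le Cd\log R .
$$

Apply Theorem 4, with accuracy $\varepsilon'$ and all $t(j)=d$, to the system

$$
\lambda A_1\xi+A_2y\le\mathbf 1,\qquad\pm y_j\le4R^2 .
$$

Let $z$ be its right-hand side. The system is solvable exactly when $\xi\in K'$, and the solution of minimum norm defines a policy. So $\phi(z)=-\log\gamma(K')\ge\Phi$.

As $z\ge\mathbf 1$, we have $z'\ge(1-1/N)z$. Hence the perturbed system is solvable on $\frac{1-1/N}{1+\varepsilon'}K'$. Bounding the normal density on this set gives

$$
\phi_{1+\varepsilon'}(z')\le\Phi+d\,(\varepsilon'+2/N)+\frac1{2R^2}.
$$

Choose $\varepsilon'=\varepsilon/\lceil C\log R\rceil$ with a large enough $C$, and let $N$ be a sufficiently large fixed power of $R$. Then Assumption 1 holds and $N\ge\Phi$. Inequality (3) becomes

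$$
\Phi\le\hat\phi(z)\le\Phi+\varepsilon d/2 .
$$

Solve the quadratic program, evaluate $(2\pi)^{d/2}e^{-\hat\phi(z)}$ from below, and undo the scalings. The inequality $\log(1+\varepsilon)\ge\varepsilon\log2$ leaves room for the rounding. $\square$

## 8 Discussion

The proof uses linearity of the constraints in an essential way. Feasibility is reduced to polynomially many scalar sign conditions, and Theorem 5 carries each of them between $\gamma$ and $\nu$ with an inverse polynomial error. By the oracle lower bound mentioned in Sect. 1.1, Theorem 11 has no counterpart for convex bodies given by oracles.

The results concern complexity, and the constants are far too large for computation. Three questions remain open. We do not know whether the effort can be made polynomial for fixed $\varepsilon$. With general recourse, we have not removed the perturbation of the noise while keeping a dimension-free error in $\phi$. Finally, Theorem 11 approximates $(\operatorname{vol}K)^{1/d}$ within a factor $1+\varepsilon$, and it does not give that accuracy for the volume itself.

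## A Construction of the scenarios

*Proof of Observation 2* In one dimension, start from the Gauss–Hermite rule with $K+1$ nodes. The nodes are the simple roots of an integer polynomial whose coefficients have $O(K\log K)$ bits. Their mutual distances and the weights are at least $2^{-\operatorname{poly}(K)}$. Round the nodes to $\operatorname{poly}(K)$ bits, and take as new weights the normal expectations of the Lagrange basis polynomials. These weights are rational, and they stay positive if the rounding is fine enough. The new rule is exact up to degree $K$.

Now add one coordinate at a time, as in Koller and Megiddo (1994). The product of a rule in dimension $i-1$ with the one-dimensional rule matches all moments of degree at most $K$ in dimension $i$. So the moment equations have a nonnegative solution on the product of the supports. Linear programming finds a basic solution, which has at most $\binom{i+K}{K}\le(d+1)^K$ positive weights. The equations involve only the nodes and the normal moments, so encoding lengths do not accumulate. $\square$

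## B Results used from the literature

**(B1)** (Nelson 1973) If $1<p\le q<\infty$ and $\rho^2\le(p-1)/(q-1)$, then $\|U_\rho f\|_q\le\|f\|_p$.

**(B2)** (Stein 1970, Chap. III; Epperson 1989) The semigroup $P_\theta=\sum_\kappa e^{-\kappa\theta}\Pi_\kappa$ extends to a holomorphic family of contractions of complex $L^4(\gamma)$ on the sector $|\arg\theta|<\pi/4$.

**(B3)** (Prékopa 1973) Integrating a logconcave function over some of its variables gives a logconcave function of the others.

**(B4)** (Caffarelli 2000) The monotone map that carries the standard normal law to a law with logconcave density relative to it is $1$-Lipschitz.

**(B5)** Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. 1980). For a full-dimensional rational polytope in $\mathbb R^D$, one can compute in polynomial time an inscribed ellipsoid whose concentric enlargement by $(D+1)\sqrt D$ contains the polytope (Grötschel et al. 1988, Sect. 4.6).

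**(B6)** (Nazarov's inequality; see Chernozhukov et al. 2017) If $F$ is an $n$-dimensional normal distribution function with standard marginals, then $F(z+a\mathbf 1)-F(z)\le a(\sqrt{2\log n}+2)$ for all $z$ and all $a>0$.
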